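# The Exact Energy Cost of Learning a Gaussian Classifier from Many Weak Sensors That Do Not See the Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the energy needed to learn a two-class Gaussian classifier from $M$ rate-limited sensors as $M\to\infty$. The sensors are conditionally independent and have known variances. Their unknown means, of order $M^{-1/2}$, are drawn independently from a known symmetric prior. Only the fusion center sees the training labels, and test data are not compressed. In each learning step, a sensor encodes at most $N$ fresh observations, using any code and rate selected from the results of earlier steps. For total training energy $\kappa M^2$, we find the exact limiting error-probability in two regimes. If $N$ is fixed, or grows with $N=o(M)$, the limit is given by an optimal stopping problem for Brownian motion, under both linear and exponential energy models. If $N/M\to\infty$ and $\log N=o(M)$, then in the linear model the magnitudes of the means become free, and explicit sequential sign tests are optimal. For a Gaussian prior and short blocks, equal allocation is optimal, so allocating training bits by relevance gains nothing. For the same prior in the linear model, long blocks reduce the $\kappa$ needed for excess error $\varepsilon$ from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/3}$.**

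***Index Terms*—Energy-constrained learning, distributed classification, converse bounds, adaptive rate allocation, optimal stopping.**

## I. Introduction

A distributed classifier must be trained before it is used, and in a brain-computer interface it must be retrained often. Mahzoon, Li, Li, and Grover [1] studied training under a constraint on total sensor energy. Their algorithm proceeds in learning steps. It begins with an equal ("ambivalent") allocation of bits and moves bits toward sensors with large estimated Fisher scores.

Two design decisions distinguish that formulation. More relevant sensors are learned more precisely, and sensors only quantize, leaving parameter estimation to the fusion center. The learning algorithm is evaluated by simulation, without a converse. We ask how well any algorithm of this form can learn, and what each decision costs.

We consider $M\to\infty$ individually weak sensors with known variances and a known symmetric prior on their means. The test point is seen at full resolution. Writing $N$ for the number of data points per learning step, we obtain the following results:

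(i) For fixed $N$, and for $1\ll N\ll M$, we find the exact tradeoff between training energy and error-probability over all adaptive choices of rates and vector quantizers (Theorem 1). One unit of energy buys a fixed amount of time for observing a Brownian motion with the unknown drift.

(ii) For $N\gg M$ with $\log N=o(M)$, and energy linear in bits, we find a second exact tradeoff (Theorem 2). Sensors can now report their relevance at negligible cost, but the signs of their means remain expensive.

(iii) For a Gaussian prior, the ambivalent allocation is already optimal in regime (i). In regime (ii), the excess error decays as the inverse cube of the energy, instead of its inverse. At high accuracy, almost all of that energy goes to sensors of very low relevance (Corollary 1).

The closest earlier work concerns estimation from compressed data [2], [3]. For a single small Gaussian correlation, Hadar and Shayevitz [4] obtain Fisher information $2\ln2$ per bit. Hadar, Liu, Polyanskiy, and Shayevitz [5] prove that this constant is optimal, even with interaction. Our Lemma 5 adapts their correlation-shift and strong data-processing argument. Fisher-information bounds for quantizers appear in [6], and the one-bit constant $2/\pi$ is central to [7].

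Diffusion limits of adaptive experiments are known for bandits [8]. Our first stopping problem is studied in [9], and our second is solved by Wald's test [10]. Related questions include adaptive sensing of sparse signals [11], learning with budgets on features [12], [13], and quantization for a trained classifier [14]. We go beyond these works in three respects:

- We bound the whole statistical experiment, rather than its Fisher information. A stopped Brownian motion imitates every adaptive sequence of short-block quantizers, uniformly over their rates.
- The resulting converse is attained for every symmetric finite-variance prior. It therefore gives the exact value of adapting the allocation.
- We locate a change in the tradeoff at blocklength of order $M$. Its cause is absent from [4], [5], where the encoder's marginal distribution does not depend on the parameter.

Section II states the problem. Section III gives the two tradeoffs, Section IV evaluates them, and Section V discusses their scope. The longer proofs are in the appendices.

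## II. Notation and Problem Statement

A data point consists of a uniform label $Y\in\{\pm1\}$ and observations
$$X_i=\theta_iY+Z_i,\qquad \theta_i=a_i/\sqrt M,\qquad i=1,\dots,M. \tag{1}$$
The $Z_i$ are independent standard Gaussians. Thus each observation has been divided by its known standard deviation, and sensor $i$ has Fisher score $4a_i^2/M$.

The $a_i$ are drawn once, independently, from a known symmetric law $\nu$ with $0<F:=\mathbb E a^2<\infty$. Data points are independent given the $a_i$. With known parameters, the Bayes error tends to $Q(\sqrt F)$, where $Q$ is the Gaussian tail function.

Divergences are in nats, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The letter $C$ denotes an absolute constant that may change between occurrences.

### A. Energy Consumption Models

An encoder is a measurable map $f:\mathbb R^n\to\{0,1\}^k$ with $n,k\ge1$. We use the two cost functions of [1].

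*Definition 1 (Linear Model):* One use of $f$ costs $c(f)=k$.

*Definition 2 (Exponential Model):* One use of $f$ costs $c(f)=n2^{k/n}$.

In both models $c(f)\ge k$. A sensor that is switched off costs nothing. Charging idle sensors, as [1] does in the Exponential Model, would leave our converse valid.

For $\mathbf Z\sim\mathcal N(0,I_n)$, put
$$\mathbf u(\omega)=\mathbb E[\mathbf Z\mid f(\mathbf Z)=\omega],\qquad \mathcal I(f)=\mathbb E\|\mathbf u(f(\mathbf Z))\|^2,\qquad \gamma_N=\sup_{f:\,n\le N}\frac{\mathcal I(f)}{c(f)}.$$
The mean-squared quantization error of $f$ is $n-\mathcal I(f)$. By the Gaussian rate-distortion theorem, $\mathcal I(f)/n\le1-2^{-2k/n}$, and equality is approached as $n\to\infty$ at any fixed rate. The best one-bit scalar quantizer has $\mathcal I=2/\pi$ [15], and every scalar quantizer has $\mathcal I\le1$. Optimizing over the rate gives the following values.

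| Model | $\gamma_1$ | $\gamma_\infty=\lim_N\gamma_N$ |
|---|---|---|
| Linear | $2/\pi$ | $2\ln2$ |
| Exponential | $1/\pi$ | $2/(3\sqrt3)$ |

### B. Energy-Constrained Learning Protocols

Each learning step uses $N$ fresh data points. Before the step, the fusion center either switches a sensor off or assigns it an encoder with $n\le N$. These choices may be randomized and may depend arbitrarily on earlier steps. Feedback is free, and at least one sensor is active in each step.

An active sensor encodes its first $n$ observations of the step and retains nothing for later steps. The fusion center receives the messages and the labels. Algorithm 1 of [1] has this form.

Total training energy must never exceed $\kappa M^2$, where $\kappa>0$ is fixed. The fusion center then classifies a fresh, uncompressed data point. Let $P^*(M,N,\kappa)$ be the infimum of its error-probability, averaged over the prior.

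A *single-sensor protocol* is defined in the same way for one sensor with $\theta=a/\sqrt M$ and $a\sim\nu$. It ends by producing a real weight $w$, and its *payoff* is $\mathbb E[2aw-w^2]$.

### C. Two Stopping Problems

Let $S_t=at+B_t$, where $a\sim\nu$ and $B$ is an independent standard Brownian motion. A *rule* observes $S$ up to a possibly randomized stopping time $\tau$ and then outputs $w$. Define
$$V(t)=\sup_{\mathbb E\tau\le t}\mathbb E[2aw-w^2]=F-\inf_{\mathbb E\tau\le t}\mathbb E(a-w)^2. \tag{2}$$
Define $V^+(t)$ in the same way, with $|a|$ revealed at time zero. Both functions are nondecreasing and take values in $[0,F]$. Randomization makes them concave, and hence continuous on $(0,\infty)$.

We use two standard exit formulas. Given $a$, the process $S$ first leaves $(-|h|,|h|)$ at $h$ with probability $(1+\tanh ah)/2$. The mean exit time is $h\tanh(ah)/a\le h^2$, interpreted as $h^2$ when $a=0$.

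## III. Energy-Risk Tradeoffs for Learning

### A. Learning with Short Blocks

**Theorem 1 (Short blocks):** Consider the problem of Section II under either energy model. Suppose that $N$ is fixed and $\gamma=\gamma_N$, or that $N\to\infty$, $N=o(M)$, and $\gamma=\gamma_\infty$. Then
$$\lim_{M\to\infty}P^*(M,N,\kappa)=Q\Big(\sqrt{V(\gamma\kappa)}\Big). \tag{3}$$

The proof uses three lemmas. The first reduces the converse to one sensor. Write $\rho(A)=\mathbb E[a^2\mathbf 1\{|a|>A\}]$, and always take $A$ large enough that $\nu([-A,A])>0$.

**Lemma 1 (Reduction to one sensor):** For any $N$ and any protocol with error-probability $P_e$, there are $M$ single-sensor protocols with outputs in $[-A,A]$ and the following properties. Each uses energy at most $\kappa M^2$. Their expected energies $M\kappa_i$ satisfy $M^{-1}\sum_i\kappa_i\le\kappa$. Their payoffs $v_i$ satisfy
$$P_e\ge Q\bigg(\sqrt{\frac1M\sum_iv_i+4\rho(A)}\bigg)-O_A(M^{-1/2}). \tag{4}$$

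*Proof:* Include the labels and the fusion center's randomness in the transcript. Its likelihood is a product of factors, each involving one $a_i$. The posterior is therefore a product law.

Now reveal every $a_i$ with $|a_i|>A$. The posterior remains a product, and each factor is either a point mass or supported on $[-A,A]$. Let $m_i$ be the mean of factor $i$.

Given this information and the test label $y$, the test coordinates are independent Gaussian mixtures. The $\chi^2$-divergence of coordinate $i$ from $\mathcal N(ym_i/\sqrt M,1)$ equals
$$\mathbb E\exp\{(a-m_i)(a'-m_i)/M\}-1=O_A(M^{-2}),$$
where $a,a'$ are independent draws from factor $i$. Replacing all coordinates by these Gaussians changes their law by $O_A(M^{-1/2})$ in total variation. Since $Q(\sqrt x)$ is convex,
$$P_e\ge Q\Big(\sqrt{M^{-1}\textstyle\sum_i\mathbb Em_i^2}\Big)-O_A(M^{-1/2}).$$

Let $w_i=\mathbb E[a_i\mid\text{transcript},\,|a_i|\le A]$, a function of the transcript alone. If $|a_i|\le A$, then $m_i=w_i$. Otherwise $m_i=a_i$ and $2a_iw_i-w_i^2\ge-3a_i^2$. It follows that
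$$\mathbb Em_i^2\le\mathbb E[2a_iw_i-w_i^2]+4\rho(A).$$
Finally, a single-sensor protocol can produce $w_i$ by drawing the other sensors' parameters privately and simulating their observations from the labels. ∎

The next lemma is the main estimate. For an encoder $f$, let $P_\theta$ be the joint law of its message $W$ and the $n$ labels $\mathbf Y$. Define
$$\widetilde P_\theta(\omega,\mathbf y)=P_0(\omega,\mathbf y)\big(1+\tanh(\theta\langle\mathbf u(\omega),\mathbf y\rangle)\big). \tag{5}$$
This is a probability law because $P_0$ is invariant under $\mathbf y\mapsto-\mathbf y$.

**Lemma 2 (One learning step):** For every encoder and every $\theta$ with $n\theta^2\le1/2$,
$$H^2(P_\theta,\widetilde P_\theta)\le C\theta^4nk.$$

The bound is linear in $k$, so it can be summed over any adaptive choice of rates. The proof is in Appendix A.

**Lemma 3 (Implementing a rule):** Let $f$ be a fixed encoder with $n\le N$ for all large $M$. If $0<t<\kappa\,\mathcal I(f)/c(f)$, then $\limsup P^*\le Q(\sqrt{V(t)})$. In the Linear Model with $N/M\to\infty$, the same holds with $V^+$ in place of $V$.

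The proof is in Appendix B.

*Proof of Theorem 1:* Achievability follows from Lemma 3 and the continuity of $V$.

For the converse, take protocol $i$ from Lemma 1 and put $K=(M/N)^{1/4}$. Stop the protocol and output zero just before its energy would exceed $KM$. This happens with probability at most $\kappa_i/K$. By Cauchy–Schwarz, the payoff falls by at most $2A\sqrt{F\kappa_i/K}$.

We imitate the truncated protocol using $S$. Whenever it requests an encoder $f$, proceed as follows:

1. Draw $(W,\mathbf Y')\sim P_0$ and set $h=\langle\mathbf u(W),\mathbf Y'\rangle/\sqrt M$.
2. Observe $S$ until it has moved by $\pm h$ from its current value.
3. Return $(W,\mathbf Y')$ if the displacement is $h$, and $(W,-\mathbf Y')$ otherwise.

Unused labels are independent fair signs and are generated privately. This procedure does not require knowledge of $a$. By the exit formulas, its output has exactly the law (5). Its expected duration is at most
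$$\mathbb E_0h^2=\mathcal I(f)/M\le\gamma\,c(f)/M. \tag{6}$$

Let $d(a)$ be the total variation distance between the true and imitated transcripts. Suppose first that $a^2N\le M/2$. By Lemma 2, a step using $k$ bits has Hellinger affinity at least $1-C\theta^4Nk$. Every transcript contains at most $KM$ message bits. Backward induction on the remaining bits shows that the transcript laws have affinity at least $1-C\theta^4NKM$. Hence
$$d(a)\le Ca^2\sqrt{KN/M}.$$
This bound also holds when $a^2N>M/2$, because $d(a)\le1$. Consequently $\bar d:=\mathbb Ed(a)$ satisfies $K\bar d\le CF(N/M)^{1/8}\to0$.

Imitation changes the expected energy by at most $KM\bar d$, and the payoff by at most $4A\sqrt{F\bar d}+2A^2\bar d$. By (6), the imitation is a rule with $\mathbb E\tau\le\gamma(\kappa_i+K\bar d)$. Thus, uniformly over protocols and over $i$,
$$v_i\le V(\gamma\kappa_i+\gamma K\bar d)+2A\sqrt{F\kappa_i/K}+o(1).$$
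Concavity gives $M^{-1}\sum_iv_i\le V(\gamma\kappa)+o(1)$. Substitute this into (4), let $M\to\infty$, and then let $A\to\infty$. ∎

*Remark 1:* Lemma 3 uses one fixed quantizer, up to random sign changes, and adapts only how long each sensor stays on. Varying the resolution across sensors therefore gives no further asymptotic gain. When $N=1$, one bit per observation is optimal in both models.

### B. Learning with Long Blocks

A sensor's unlabeled observations have variance $1+\theta_i^2$. Long blocks allow it to exploit this, although the observations carry no information about the sign of $\theta_i$.

**Theorem 2 (Long blocks):** Consider the problem of Section II under the Linear Model. If $N/M\to\infty$ and $\log N=o(M)$, then
$$\lim_{M\to\infty}P^*(M,N,\kappa)=Q\Big(\sqrt{V^+(2\kappa\ln2)}\Big). \tag{7}$$

We first evaluate $V^+$. Define
$$g(x)=\sqrt x\,\operatorname{artanh}\sqrt x=\sum_{j\ge1}\frac{x^j}{2j-1},\qquad g(1)=\infty.$$
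This function is convex, and $g'$ increases from $1$ to $\infty$ on $[0,1)$. Put $\psi(s)=0$ for $0\le s\le1$, and $\psi(s)=(g')^{-1}(s^4)$ for $s>1$. Since $g'(x)\sim1/(2(1-x))$ as $x\to1$,
$$1-\psi(s)\sim\frac1{2s^4},\qquad g(\psi(s))\sim2\ln s\qquad(s\to\infty). \tag{8}$$

**Lemma 4 (Allocation with known relevance):** For $t>0$,
$$V^+(t)=\max\Big\{\mathbb E[a^2x(|a|)]:\ \mathbb E\big[g(x(|a|))/a^2\big]\le t\Big\}, \tag{9}$$
where $x$ takes values in $[0,1]$ and $a=0$ contributes zero to both expectations. A maximizer is $x(b)=\psi(b/\ell)$, with $\ell>0$ chosen to meet the constraint with equality. The corresponding rule spends expected time $g(\psi(b/\ell))/b^2$ when $|a|=b$.

*Proof:* Condition on $|a|=b>0$. The sign $\sigma$ of $a$ is uniform. For any observation with laws $P_\pm$, let $m$ be the posterior mean of $\sigma$, and put $x=\mathbb Em^2$. The log-likelihood ratio is $2\operatorname{artanh}m$. Therefore
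$$\mathbb E[2aw-w^2]\le b^2x,\qquad \frac{D(P_+\|P_-)+D(P_-\|P_+)}2=2\,\mathbb Eg(m^2)\ge2g(x). \tag{10}$$
For stopped Brownian motion, $D(P_\pm\|P_\mp)=2b^2\mathbb E_\pm\tau$. This proves the upper bound in (9).

Stopping when $|S|$ reaches $\operatorname{artanh}(\sqrt x)/b$ gives payoff $b^2x$ in expected time $g(x)/b^2$, so the bound is attained.

Finally, $\psi(b/\ell)$ maximizes $b^2x-\ell^4g(x)/b^2$ for each $b$. By (8), its expected cost is finite and continuous in $\ell$. The cost tends to $\infty$ as $\ell\to0$ and to $0$ as $\ell\to\infty$, so a suitable $\ell$ exists. ∎

For the converse we need the information that one bit can carry about the sign. Fix $0<\theta\le\delta\le1/4$. Let $X_1,\dots,X_n$ now denote successive observations of one sensor, independent with law $\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$. Under parameter $\pm\theta$, the labels are conditionally independent with means $\pm\tanh(\theta X_j)$.

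Let $T_j$ be $\tanh(\theta X_j)$ clipped to $[-\delta^2,\delta^2]$. Write $P^{\rm c}_\pm$ for the law of $(W,\mathbf Y)$ when the conditional means of the labels are replaced by $\pm T_j$.

**Lemma 5 (Sign information per bit):** For every $k$-bit encoder of any blocklength,
$$D(P^{\rm c}_+\|P^{\rm c}_-)=D(P^{\rm c}_-\|P^{\rm c}_+)\le(1+C\delta)\,4\theta^2k\ln2.$$

The proof is in Appendix C.

*Proof of Theorem 2:* Achievability follows from Lemma 3.

For the converse, fix $A$ and $\delta$, and take protocol $i$ from Lemma 1. Condition on $|a|=b\in(0,A]$, and let $M\kappa_i(b)$ be the conditional expected energy.

For large $M$, clipping changes the law of one step by at most $Ne^{-\alpha M}$ in total variation, where $\alpha=\alpha(A,\delta)>0$. There are at most $\kappa M^2$ steps. Since $\log N=o(M)$, the transcript law changes by an exponentially small amount. Both the payoff and the expected energy therefore change by $o(1)$, uniformly in $i$ and $b$.

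Apply the chain rule for divergence and Lemma 5 to the clipped protocol. By (10), its conditional payoff is at most $b^2x(b)$, where
$$g(x(b))/b^2\le(1+C\delta)(2\ln2)\,\kappa_i(b)+o(1).$$
Set $x(b)=0$ for $b>A$. These magnitudes contribute at most $\rho(A)$ to the payoff, while $b=0$ contributes at most zero. Lemma 4 now gives
$$v_i\le V^+\big((1+C\delta)(2\ln2)\kappa_i+o(1)\big)+\rho(A)+o(1).$$
Average over $i$ using concavity, and apply (4). Letting $M\to\infty$, then $\delta\to0$, and then $A\to\infty$ proves the converse. ∎

## IV. Examples and Numerical Values

**Corollary 1 (Gaussian prior):** Let $\nu=\mathcal N(0,F)$.

(a) We have $V(t)=F^2t/(1+Ft)$. Equal, nonadaptive allocations approach the limit in Theorem 1.

(b) As $t\to\infty$, $F-V^+(t)\sim c_0/(F^2t^3)$ for an absolute constant $c_0>0$. For every fixed $b_0>0$, the optimal rule of Lemma 4 spends a fraction $O(t^{-1}\ln t)$ of its budget on magnitudes above $b_0$.

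(c) In the Linear Model, consider the smallest $\kappa$ whose limiting error is at most $Q(\sqrt F)+\varepsilon$. For fixed $F$ and $\varepsilon\to0$, it is $\Theta(\varepsilon^{-1})$ under Theorem 1 and $\Theta(\varepsilon^{-1/3})$ under Theorem 2.

*Proof:* The posterior variance at time $\tau$ is $F/(1+F\tau)$. By Jensen's inequality, its mean is minimized by the constant time $\tau=t$. Appendix B implements this one-stage rule with equal allocations, proving (a).

For (b), let $p$ be the density of $\nu$. Lemma 4 gives
$$F-V^+(t)=2\ell^3\int_0^\infty p(\ell s)\,s^2(1-\psi(s))\,ds,\qquad t=\frac2\ell\int_0^\infty p(\ell s)\frac{g(\psi(s))}{s^2}\,ds.$$
By (8), both integrals converge to finite positive multiples of $p(0)=(2\pi F)^{-1/2}$ as $\ell\to0$. Eliminating $\ell$ gives the stated asymptotic. Also by (8), the expected time at every magnitude above $b_0$ is $O(\ln(1/\ell))=O(\ln t)$.

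Part (c) follows because $Q(\sqrt x)$ has a finite, nonzero derivative at $F$. ∎

For a numerical illustration, take the Gaussian prior with $F=4$, so that the Bayes error is about $2.3\%$. Reaching $5\%$ error with short blocks requires $t\approx0.5225$. The asymptotically minimal training energies are as follows.

| Model | $N=1$ | $1\ll N\ll M$ |
|---|---|---|
| Linear | $0.82M^2$ | $0.38M^2$ |
| Exponential | $1.64M^2$ | $1.36M^2$ |

Adaptation can help for other priors. If $a=\pm\sqrt F$, then $V=V^+$, and Lemma 4 gives $F-V(t)\sim4Fe^{-2Ft}$. A constant observation time leaves mean-squared error $e^{-Ft/2+o(t)}$, so stopping saves the classical factor of four at high accuracy. All sensors in this example have the same Fisher score. The saving comes from following uncertainty about their signs.

## V. Discussions and Conclusions

The two design decisions of [1] can now be assessed in the weak-sensor limit. Giving more training bits to more relevant sensors is not a generally optimal principle. For a Gaussian prior, it gains nothing with short blocks, and the long-block optimum at high accuracy concentrates on sensors just above a low cutoff. Forbidding local estimation can be costly: for that prior, the ratio of the short-block and long-block energies grows like $\varepsilon^{-2/3}$. However, no amount of local computation recovers this loss while $N=o(M)$.

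We have not determined the limit when $N$ is proportional to $M$. In the Linear Model, our proofs place all limit points between (7) and (3). Long blocks in the Exponential Model are also not covered.

Known variances and uncompressed test data only help the learner, so the converses remain valid without them. The matching constructions do use these assumptions. The restriction to fresh data is essential to our argument, since sensors with memory and free feedback could be sent the labels of stored observations.

## Appendix A: Proof of Lemma 2

An unlabeled observation has density $e^{-\theta^2/2}\cosh(\theta x)$ relative to $\mathcal N(0,1)$. Its $\chi^2$-divergence from that law is $\cosh(\theta^2)-1\le\theta^4$.

Replace the observations by standard Gaussians $Z_j$, keeping the conditional label means $T_j=\tanh(\theta Z_j)$. (There is no clipping in this appendix.) Call the resulting message-label law $P'$. Subadditivity of $H^2$ and data processing give
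$$H^2(P_\theta,P')\le n\theta^4. \tag{11}$$
Expanding $\prod_j(1+y_jT_j)$ gives
$$\frac{dP'}{dP_0}(\omega,\mathbf y)=\sum_{J\subseteq\{1,\dots,n\}}b_J(\omega)\prod_{j\in J}y_j,\qquad b_J(\omega)=\mathbb E\Big[\prod_{j\in J}T_j\,\Big|\,W=\omega\Big].$$
Put $L_l=\sum_{|J|=l}\mathbb E\,b_J(W)^2$. Jensen's inequality gives $L_l\le(n\theta^2)^l$.

We next bound $L_l$ in terms of $k$, by the usual argument for level inequalities. Gaussian hypercontractivity [16] states that a homogeneous multilinear polynomial of degree $l$ in independent standard Gaussians satisfies $\|\cdot\|_q\le(q-1)^{l/2}\|\cdot\|_2$ for $q\ge2$.

Fix a message $\omega$ of probability $p_\omega>0$, and write
$$\Pi(\mathbf z)=\sum_{|J|=l}b_J(\omega)\prod_{j\in J}z_j,\qquad \Gamma^2=\sum_{|J|=l}b_J(\omega)^2.$$
After averaging over independent signs of the coordinates, $|\Pi|^q$ is even and convex in each coordinate. It is therefore nondecreasing in each magnitude. Since $|T_j|\le|\theta Z_j|$, we obtain $\|\Pi(\mathbf T)\|_q\le\|\Pi(\theta\mathbf Z)\|_q$. Hölder's inequality now yields
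$$\Gamma^2=\mathbb E[\Pi(\mathbf T)\mid W=\omega]\le p_\omega^{-1/q}|\theta|^l(q-1)^{l/2}\,\Gamma.$$
Take $q=k+1$. Since $\sum_\omega p_\omega^{1-2/q}\le2^{2k/q}\le4$, it follows that $L_l\le4(k\theta^2)^l$.

With $m=\min(n,k)$, the two bounds give $\sum_{l\ge2}L_l\le8m^2\theta^4$. At level one, $|z-\tanh z|\le|z|^3/3$ gives
$$\sum_j\mathbb E\big(b_{\{j\}}(W)-\theta u_j(W)\big)^2\le\tfrac53n\theta^6\le n\theta^4.$$
Set $s=\theta\langle\mathbf u(W),\mathbf Y\rangle$. By orthogonality of the products of labels,
$$dP'/dP_0=1+s+r,\qquad \mathbb E_0r^2\le9\theta^4nk. \tag{12}$$

We also need a fourth moment. Jensen's inequality gives $\mathbb E\|\mathbf u\|^4\le3n^2$. For $\mathbf u=\mathbf u(\omega)$, it also gives
$$e^{\|\mathbf u\|^2}\le\mathbb E[e^{\langle\mathbf u,\mathbf Z\rangle}\mid W=\omega]\le e^{\|\mathbf u\|^2/2}/p_\omega,$$
so $\|\mathbf u(\omega)\|^2\le2\ln(1/p_\omega)$. Since $\Pr\{\ln(1/p_W)>k\ln2+x\}\le e^{-x}$, we have $\mathbb E\|\mathbf u\|^4\le Ck^2$. Combining the two bounds,
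$$\mathbb E_0s^4\le3\theta^4\,\mathbb E\|\mathbf u\|^4\le C\theta^4nk. \tag{13}$$

Finally, we claim that
$$\big(\sqrt{1+s+r}-\sqrt{1+\tanh s}\big)^2\le C(r^2+s^4).$$
For $s\ge-1$, the left side is at most $(r+s-\tanh s)^2/(1-\tanh1)$, and $|s-\tanh s|\le s^2$. For $s<-1$, it is at most $|r|+1\le r^2+2s^4$.

Thus (12) and (13) give $H^2(P',\widetilde P_\theta)\le C\theta^4nk$. The triangle inequality and (11) finish the proof. ∎

## Appendix B: Proof of Lemma 3

*1) Approximating the rule.* Take a nearly optimal rule with $\mathbb E\tau\le t$. Round $\tau$ up to a multiple of a small $\Delta$, stop with output zero after a large number of stages, and clip $w$ at a large constant. The increase in expected time and the loss of payoff can both be made arbitrarily small.

The Brownian bridges between grid times are independent of $a$ and the grid values, so they act only as randomization. The rule can therefore be described by a stopping probability at each stage. This probability is a function of the grid values so far, and also of $|a|$ in the case of $V^+$. Replacing the output at each stage by its conditional mean given these variables does not reduce the payoff.

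Bounded continuous functions are dense in $L^1$, so we may take these finitely many probabilities and outputs to be continuous. We obtain such a rule with $\mathbb E\tau<\kappa\,\mathcal I(f)/c(f)$ and payoff at least $V(t)-\eta$, or $V^+(t)-\eta$, for any $\eta>0$.

*2) Producing the increments.* For each sensor and step, draw an independent vector $\boldsymbol\epsilon$ of fair signs. Assign the encoder $\mathbf x\mapsto f(\boldsymbol\epsilon\circ\mathbf x)$, where $\circ$ is the coordinatewise product. The fusion center computes
$$\zeta=\langle\mathbf u(W),\boldsymbol\epsilon\circ\mathbf Y\rangle.$$
Given the parameters, the pairs $(W,\boldsymbol\epsilon\circ\mathbf Y)$ are independent across sensors and steps, with laws $P_{\theta_i}$.

For fixed $f$, the variable $\zeta$ is bounded and $dP_\theta/dP_0=1+\theta\zeta+O(\theta^2)$. Hence $\zeta$ has mean $\theta\mathcal I(f)+O(\theta^2)$ and variance $\mathcal I(f)+O(\theta)$.

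For each fixed $a$, the sum of $\lfloor M\Delta/\mathcal I(f)\rfloor$ such statistics, divided by $\sqrt M$, converges in law to $\mathcal N(a\Delta,\Delta)$. Use these sums as the grid increments. Each costs at most $M\Delta\,c(f)/\mathcal I(f)$.

*3) Estimating magnitudes when $N/M\to\infty$.* Let $n=\min(N,\lfloor M^{3/2}\rfloor)$. In each of $R=\lceil M^{3/2}/\sqrt n\rceil=o(M)$ preliminary steps, every sensor sends the bit $\mathbf 1\{\sum_{j\le n}X_j^2>n\}$. These bits are independent across sensors, since $X_j^2=(\theta+Y_jZ_j)^2$.

The sum is noncentral chi-square with noncentrality $\lambda=na^2/M$. Let $q(\lambda)$ be the probability that the bit is one, and let $p_m$ be the central chi-square density with $m$ degrees of freedom. Differentiating the Poisson mixture representation gives
$$q'(\lambda)=\mathbb E\,p_{n+2+2J}(n),\qquad J\sim\operatorname{Poisson}(\lambda/2).$$
For $j\le\sqrt n$, Stirling's formula gives
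$$p_{n+2+2j}(n)=p_{n+2}(n)\prod_{l=1}^j\frac n{n+2l}\ge e^{-2}p_{n+2}(n)\ge\frac1{C\sqrt n}.$$
If $\lambda\le\sqrt n$, then $\Pr\{J\le\sqrt n\}\ge1/2$. Thus $q'\ge1/(C\sqrt n)$ on $[0,\sqrt n]$.

For fixed $a$, this interval eventually contains $\lambda$. Project the empirical bit frequency onto $q([0,\sqrt n])$ and invert $q$. The resulting estimate of $a^2$ has mean-squared error at most
$$CM^2/(nR)\le C\sqrt{M/n}\to0.$$
Use its square root in place of $|a|$. This phase costs $o(M^2)$ in total.

*4) Classification.* Apply the rule separately to every sensor. Continuity of the rule and dominated convergence show that its expected duration, $\mathbb E[aw]$, and $\mathbb Ew^2$ converge to their Brownian values.

The sensors' parameters, outputs, and durations form i.i.d. triples, and the outputs and durations are bounded. By Chebyshev's inequality, the energy is below $\kappa M^2$ with probability tending to one. Abort training if the budget would be exceeded.

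Classify by the sign of $\sum_iw_iX_i$. If the limiting payoff is positive, the error tends to $Q\big(\mathbb E[aw]/\sqrt{\mathbb Ew^2}\big)$, and
$$\mathbb E[aw]>0,\qquad \frac{(\mathbb E[aw])^2}{\mathbb Ew^2}\ge\mathbb E[2aw-w^2].$$
Letting $\eta\to0$ proves the lemma. If the value of the stopping problem is zero, guessing suffices. ∎

## Appendix C: Proof of Lemma 5

The two divergences agree by the symmetry $\mathbf Y\mapsto-\mathbf Y$. Following the idea of [5], we introduce side information that makes one hypothesis a conditional independence hypothesis.

Put $v=\mathbb ET_j^2\le\delta^4$ and $\beta=2/(1-v/\delta^2)$. Independently for each $j$, draw $G_j\in\{\pm1\}$ with $\mathbb E[G_j\mid X_j]=-T_j/\delta$. Then $G_j$ is uniform and $\mathbb E[T_j\mid G_j]=-G_jv/\delta$. Generate the labels, independently across $j$, with
$$\mathbb E_-[Y_j\mid X_j,G_j]=\delta G_j,\qquad \mathbb E_+[Y_j\mid X_j,G_j]=\delta G_j+\beta(T_j+G_jv/\delta).$$
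All these means lie in $[-2\delta,2\delta]$. Averaging over $G_j$ gives $\mathbb E_\pm[Y_j\mid X_j]=\pm T_j$, so the construction has the required marginals.

The law of $(\mathbf X,\mathbf G)$ is the same under both hypotheses, as is the law of $\mathbf Y$ given $\mathbf G$. Under the minus hypothesis, $W$ and $\mathbf Y$ are independent given $\mathbf G$. With mutual informations computed under the plus hypothesis,
$$D(P_+^{\rm c}\|P_-^{\rm c})\le I(W;\mathbf Y\mid\mathbf G)\le\sum_jI(U_j;Y_j\mid\mathbf G), \tag{14}$$
where $U_j=(W,X_1,\dots,X_{j-1})$. The last inequality follows from the chain rule, because the earlier labels are generated from the earlier observations and $\mathbf G$ using independent randomness.

Let $\Delta_j=\mathbb E[T_j\mid U_j,\mathbf G]-\mathbb E[T_j\mid G_j]$. Two laws on $\{\pm1\}$ with means $m,m'\in[-2\delta,2\delta]$ have divergence at most $(m-m')^2/(2(1-4\delta^2))$. Therefore
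$$I(U_j;Y_j\mid\mathbf G)\le\frac{\beta^2\,\mathbb E\Delta_j^2}{2(1-4\delta^2)}. \tag{15}$$

We use the following standard consequence of the Bakry–Émery criterion, the Holley–Stroock perturbation lemma, and Herbst's argument [17]. Suppose that $\mu$ has density $e^{-\Phi}$ on $\mathbb R$ with $\Phi''\ge\alpha>0$, and that $1-\delta\le d\mu'/d\mu\le1+\delta$. Then, for every $L$-Lipschitz function $h$ and every probability law $P$,
$$(\mathbb E_Ph-\mathbb E_{\mu'}h)^2\le\frac{2L^2(1+\delta)}{\alpha(1-\delta)}D(P\|\mu').$$

The law of $X_j$ satisfies this assumption with $\alpha=1-\theta^2$. Conditioning on $G_j$ multiplies its density by $1-G_jT_j/\delta\in[1-\delta,1+\delta]$. Also, $T_j$ is $\theta$-Lipschitz in $X_j$. Hence
$$\mathbb E\Delta_j^2\le2\theta^2(1+C\delta)\,I(U_j;X_j\mid\mathbf G). \tag{16}$$
The observations are independent given $\mathbf G$, so
$$\sum_jI(U_j;X_j\mid\mathbf G)=I(W;\mathbf X\mid\mathbf G)\le k\ln2.$$
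Combining (14)–(16) with $\beta\le2/(1-\delta^2)$ proves the lemma. ∎
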